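# Provisioning a Virtual Private Network over One-Way Links: An Almost Linear Price for Fixed Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ terminals reserve bandwidth in a network, knowing only how much each of them may send and receive. Gupta, Kleinberg, Kumar, Rastogi and Yener showed that in an undirected network with symmetric bounds, fixing the routes before the traffic is known costs at most a factor of 2. We show that this guarantee fails almost completely when links are directed, or when routes may not make detours.

For infinitely many $k$, we construct a directed graph of maximum degree 3 on $n=k^{1+o(1)}$ vertices in which every permutation from senders to receivers can be routed on vertex-disjoint paths. Yet every fixed routing, even a fractional one, puts load $n^{1-o(1)}$ on some arc under some permutation. The previous lower bound for oblivious routing in directed graphs of bounded degree was $\Omega(\sqrt n)$, even for arbitrary demands.

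For general directed graphs with traffic bounds in $\{0,1\}$, we show that the worst-case price of fixed fractional routes is at least $k/2^{O(\sqrt{\log k})}$, and is nevertheless $o(k)$. A lower bound of $k/2^{o(\sqrt{\log k})}$ would improve on Behrend's construction for the Ruzsa–Szemerédi problem. A price of $k^{1-o(1)}$ also arises in the undirected symmetric model, if routes must be shortest paths or must meet a delay limit.

## 1 Introduction

Suppose that an organization connects its sites by reserving bandwidth in a shared network. It cannot predict the traffic between two given sites, but it can bound the total traffic entering and leaving each site. The reservation must suffice for every traffic pattern within these bounds. This is the *hose model* of a virtual private network [6, 8].

Routes in such a network are normally chosen once and then left alone. Gupta et al. [12] proved that little is lost by this when the graph is undirected and the bounds are symmetric. A single tree costs at most twice as much as the best reservation that may reroute for each traffic matrix (their Theorem 3.1). Fixed fractional routes exceed the edge capacities by only a constant factor (the proof of their Theorem 4.2). They also obtained a factor of 2 when all terminals can receive without limit (their Theorem 3.5), and asked for an analogue with general bounds. For directed graphs, they showed that the rerouting problem is co-NP hard.

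The two symmetric results send traffic on a detour through a third terminal. One-way links can make this detour impossible, and a delay limit can forbid it. We ask how much of the guarantee survives in these situations.

Formally, we have a directed graph with arc costs $c_e\ge0$ and $k$ terminals, each with thresholds $b_{out}$ and $b_{in}$. A matrix of demands $d_{st}\geq 0$ between distinct terminals is *valid* if $\sum_t d_{st}\le b_{out}(s)$ and $\sum_s d_{st}\le b_{in}(t)$. We assume that every pair that can have positive demand is joined by a path. We seek a reservation $x_e\ge0$ of minimum cost $\sum_e c_ex_e$, under one of three routing rules.

- In $AsymF$, each valid matrix must have some fractional routing within $x$. The routing may depend on the matrix.
- In $AsymM$, each pair has a fixed unit flow $f_{st}$, that is, a probability distribution on paths. We require $\sum_{s,t}d_{st}f_{st}(e)\le x_e$ for every valid matrix.
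- In $AsymG$, each $f_{st}$ must also be a single path.

The first and third problems are those of [12]. The second is the multipath, or oblivious, model. We always have

$$OPT(AsymF)\le OPT(AsymM)\le OPT(AsymG)\le (k-1)\,OPT(AsymF).\tag{1}$$

For the last inequality, give each pair a private line of bandwidth $\min\{b_{out}(s),b_{in}(t)\}$ along a cheapest path. These demands split into $k-1$ cyclic shifts, each of which is a valid matrix.

We call an instance *unit* if all its thresholds are 0 or 1. A terminal is a *sender* if $b_{out}>0$ and a *receiver* if $b_{in}>0$. A *matching* is a set of pairs with distinct senders and distinct receivers. The valid matrices of a unit instance are the convex combinations of matchings.

For example, take three senders and three receivers. An arc that carries all nine pairs needs three units of bandwidth. An arc that carries only three matched pairs also needs three units, and so saves nothing over private lines. We will build networks in which the important arcs can only be used in the second way, while rerouting keeps them cheap.

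**Our results.** We first show that the trivial factor in (1) is almost attained, even with fractional routes, unit thresholds, unit costs and maximum degree 3. For infinitely many $k$ we construct such an instance on $n=k^{1+o(1)}$ vertices with

$$OPT(AsymM)\ \ge\ \frac{k}{2^{O((\log k)^{2/3})}}\;OPT(AsymF).$$

Every matching in this graph can be routed on vertex-disjoint paths. However, every fixed routing has congestion $n^{1-o(1)}$ on some permutation (Theorem 2.3 and Corollary 2.4).

We next ask whether the factor can be truly linear. Let $\gamma(k)$ be the supremum of $OPT(AsymM)/OPT(AsymF)$ over directed unit instances with at most $k$ terminals. A matching in a graph is *induced* if no other edge joins two of its vertices. Let $\rho(k)k^2$ be the largest number of edges in a bipartite graph, with $k$ vertices on each side, that is a union of $k$ induced matchings. We prove (Theorems 3.1 and 3.4) that

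$$\frac{k}{2^{O(\sqrt{\log k})}}\ \le\ \gamma(k)\ \le\ 69\,\rho(k)^{1/7}\,k .$$

Ruzsa and Szemerédi [16] showed that $\rho(k)\to0$, and Fox [9] showed that $\rho(k)\le2^{-\Omega(\log^*k)}$. Hence $\gamma(k)=o(k)$. The best lower bound we know of is $\rho(k)\ge2^{-O(\sqrt{\log k})}$, from Behrend's construction [4]. So the order of the exponent in our lower bound cannot be reduced without improving on that construction.

Finally, we return to the undirected symmetric model. If all routes must be shortest paths, the factor of 2 becomes $k^{1-o(1)}$ in the worst case (Theorem 4.1). If edges have delays, separate from their costs, there is a sharp threshold. Fixed routes lose at most a factor of 2 when they are allowed twice the delay limit, and can lose $k^{1-o(1)}$ when they are allowed anything less (Theorem 4.2).

**Connections to Related Work.** For undirected graphs, Goyal, Olver and Shepherd showed that a tree is an optimal single-path solution in the symmetric model [11]. They also showed that with general thresholds the price of fixed routes can be $\Omega(\log n)$, which is tight [10]. In undirected graphs, oblivious routing loses $O(\log n)$ in congestion [15].

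For oblivious routing in directed graphs, Azar et al. [3] gave a lower bound of $\Omega(\sqrt n)$, and Hajiaghayi et al. [13] obtained the same bound with bounded degree. Ene et al. [7] raised the general bound to $\Omega(n)$. Their graph has $\Theta(n^2)$ arcs, so this is still a square-root bound in the size of the network, and their demands are not those of a hose model. Al-Najjar, Ben-Ameur and Leguay [1] proved an upper bound of $O(n)$ for every demand polytope. Our first result comes within $n^{o(1)}$ of this with only $O(n)$ arcs, unit capacities and permutation demands.

The closest work in technique is that of Kosowski, Uznański and Viennot [14] on hub labels for exact distances in sparse graphs. They also pair a Behrend-type lower bound with an upper bound in terms of $\rho$. We share with them the use of a layered grid that changes one coordinate at a time, and the extraction of induced matchings from pairs that have no good hub. Forming induced matchings from antipodal points of a sphere comes from [2, 4], and routing through a random intermediate node is due to Valiant and Brebner [17].

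The additional difficulty here is that the network must route *every* matching cheaply. A single decomposition into induced matchings does not give this, since the traffic could be one of those matchings. We overcome this in two ways: by independent random wirings in Section 2, and by a random quadratic form in Section 3. Logarithms are to base 2 unless written $\ln$.

## 2 Networks of Bounded Degree

This section constructs the sparse example. We begin with the obstruction behind our lower bounds for fixed fractional routes.

**Definition 2.1** *A* barrier *consists of a set $H$ of sender–receiver pairs and a set $Z$ of arcs with two properties. Every path joining a pair of $H$ contains an arc of $Z$. For each $e\in Z$, the pairs of $H$ that have a path through $e$ form a matching.*

**Lemma 2.2** *If a unit instance has a barrier $(H,Z)$, then every solution to $AsymM$ satisfies $\sum_{e\in Z}x_e\ge|H|$.*

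**Proof:** The matching associated with $e\in Z$ is a valid matrix, and it contains every $p\in H$ with $f_p(e)>0$. Hence $x_e\ge\sum_{p\in H}f_p(e)$. Now sum over $e\in Z$, and use $\sum_{e\in Z}f_p(e)\ge1$. ∎

A directed graph is *layered* if each arc goes from one layer to the next.

**Theorem 2.3** *For infinitely many $k$, there is a layered directed graph of maximum degree 3, with $k/2$ senders in the first layer and $k/2$ receivers in the last, such that the following hold with $\Lambda=2^{O((\log k)^{2/3})}$.*

1. *The graph has at most $k\Lambda$ vertices and arcs.*
2. *Every matching can be routed on vertex-disjoint paths.*
3. *There is a barrier $(H,Z)$ with $|H|\ge k^2/\Lambda$.*

**Corollary 2.4** *In this graph, with unit costs and unit thresholds, $OPT(AsymM)\ge (k/\Lambda^2)\,OPT(AsymF)$. Moreover, for every choice of fixed flows, some permutation puts load at least $k/\Lambda^2$ on some arc.*

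**Proof:** Reserving one unit on every arc solves $AsymF$ at cost at most $k\Lambda$. For any fixed flows, Lemma 2.2 shows that the worst-case loads of the arcs sum to at least $k^2/\Lambda$. This gives the first claim, and it shows that some arc has worst-case load at least $k/\Lambda^2$. The worst case for an arc is attained by a matching, which can be extended to a permutation. ∎

In the rest of this section, $h$ is a sufficiently large integer, and

$$q=2^h,\qquad r=h^2,\qquad k=q^r=2^{h^3},\qquad D=5h,\qquad K=2^{h^2+1}.$$

All losses will be of the form $2^{O(h^2)}=2^{O((\log k)^{2/3})}$.

### 2.1 The Basic Block

Let $X=\{0,\dots,q-1\}^r$ and $Y=\{0,\dots,2q-1\}^r$, and write $|\cdot|$ for the Euclidean norm. Let $\mu$ be the most frequent value of $|u-v|^2$ over $(u,v)\in X^2$. Call $(u,v)$ *tight* if $|u-v|^2=\mu$. The fraction $\delta$ of tight pairs is at least $1/(rq^2)$.

We first build a sparse network that tests distances. For a set $A$ of integers, an *$A$-filter* has vertices $(i,y,a)$ with $0\le i\le r$, $y\in Y$ and $a\in\{0,\dots,4rq^2\}$. It has an arc

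$$(i-1,\,y,\,a)\ \longrightarrow\ \bigl(i,\ y',\ a+(y_i-y'_i)^2\bigr)$$

whenever $y$ and $y'$ agree outside coordinate $i$ and the second vertex exists. The vertex $(0,y,0)$ is called *input* $y$. One further layer contains an *output* $y$ for each $y\in Y$, with an arc from each $(r,y,a)$ that has $a\in A$. Thus input $y$ reaches output $y'$ exactly when $|y-y'|^2\in A$, and the path is then unique.

A *lane* consists of two filters, with an arc from output $z$ of the first to input $z$ of the second for each $z\in Y$. We call this arc *link* $z$. A *block* has an entry vertex and an exit vertex for each point of $X$, and two lanes between them.

- The *main lane* consists of two $\{\mu\}$-filters. Entry $u$ has an arc to input $2u$ of the first, and output $2v$ of the second has an arc to exit $v$.
- The *bypass lane* consists of a $(\mathbb Z\setminus\{\mu\})$-filter followed by a $\{0\}$-filter. Entry $u$ has an arc to input $u$ of the first, and output $v$ of the second has an arc to exit $v$.

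Since $|Y|=2^rk$, a block has $k\,2^{O(h^2)}$ vertices and arcs. Every path from an entry to an exit has $L=2r+6$ vertices.

A tight pair $(u,v)$ has a path through main link $u+v$. Any other pair has a unique path through the bypass lane. We call these the *canonical paths*.

**Lemma 2.5** *(a) Every path joining a tight pair $(u,v)$ uses main link $u+v$. (b) Each vertex of a block lies on at most $k$ canonical paths.*

**Proof:** A tight pair cannot use the bypass lane. If it uses main link $z$, then $|2u-z|^2=|2v-z|^2=\mu$. By the parallelogram law,

$$|2u+2v-2z|^2=2\mu+2\mu-|2u-2v|^2=0,$$

which proves (a).

For (b), fix a vertex and a coordinate $i$. For all canonical paths through it, the vertex fixes the value of one of $u_i$, $v_i$ and $u_i+v_i$. Which one it fixes depends only on $i$ and on the lane and layer of the vertex. This leaves at most $q$ choices for each $(u_i,v_i)$, and so at most $q^r=k$ pairs. ∎

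### 2.2 Wiring the Blocks Together

Take a set $S$ of $k/2$ senders, a set $T$ of $k/2$ receivers, and $D$ disjoint blocks. For block $j$, choose injections $\sigma_j:S\to X$ and $\tau_j:T\to X$. Add an arc from each $s$ to entry $\sigma_j(s)$, and an arc from exit $\tau_j(t)$ to each $t$.

Every pair $(s,t)$ now has $D$ canonical paths, one in each block. Let $H$ be the set of pairs for which $(\sigma_j(s),\tau_j(t))$ is tight for *every* $j$.

**Lemma 2.6** *The injections can be chosen so that $|H|\ge\delta^Dk^2/8$ and the following holds. If $M$ is a nonempty matching, and a set $F$ of block vertices meets all $D$ canonical paths of every pair in $M$, then $|F|>|M|/K$.*

**Proof:** Choose the injections independently and uniformly at random. We use the usual union bound for random expanders.

Fix a matching $M$ of size $m\le k/2$ and a set $F$ with $|F|\le m/K$. Expose the labels $(\sigma_j(s),\tau_j(t))$ one at a time, over all $j$ and all $(s,t)\in M$. Given the earlier labels, each label is uniform on a set of at least $k^2/4$ pairs. By Lemma 2.5(b), at most $|F|k$ of these have a canonical path that meets $F$. So each path meets $F$ with conditional probability at most $4|F|/k\le2/K$. All $Dm$ paths do so with probability at most

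$$(2/K)^{Dm}=k^{-5m}.$$

There are at most $k^{2m}$ choices for $M$. The blocks have fewer than $k^2$ vertices in total, so there are at most $k^{2m/K}\le k^m$ choices for $F$. Hence the second property fails with probability at most $\sum_{m\ge1}k^{-2m}\le2/k^2$.

On the other hand, $\mathbb E|H|=\delta^Dk^2/4$ and $|H|\le k^2/4$. It follows that $|H|\ge\delta^Dk^2/8$ with probability at least $\delta^D/2$. Since $\delta^D\ge(h^24^h)^{-5h}=2^{-O(h^2)}$, this probability exceeds $2/k^2$. ∎

**Proof of Theorem 2.3:** Fix injections as in Lemma 2.6. Take $R=\lceil (KL+1)\ln k\rceil$ replicas of the $D$ blocks, all wired to the same terminals by the same injections. This graph is layered and has size $k\,2^{O(h^2)}$.

**Routing a matching:** Let $M$ be a nonempty matching. In the first replica, choose a maximal family of vertex-disjoint canonical paths for distinct pairs of $M$. Suppose that it has $i$ paths, and let $F$ be their $iL$ block vertices. By maximality, $F$ meets every canonical path of every unrouted pair. Lemma 2.6 shows that fewer than $KLi$ pairs are unrouted, so $i\ge|M|/(KL+1)$.

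Repeat this with the unrouted pairs in the next replica. After $R$ rounds, at most $|M|e^{-R/(KL+1)}<1$ pairs remain.

**The barrier:** Let $Z$ be the set of all main links. A path from a sender to a receiver crosses exactly one block. If $(s,t)\in H$ and that block is a replica of block $j$, then the path uses main link $\sigma_j(s)+\tau_j(t)$, by Lemma 2.5(a). Since $\sigma_j$ and $\tau_j$ are injective, the pairs with a given value of this sum form a matching. So $(H,Z)$ is a barrier, and $|H|\ge k^2/2^{O(h^2)}$.

**Reducing the degree:** Replace each nonterminal vertex by an arc, with a binary in-tree attached to its tail and a binary out-tree attached to its head. The trees have one leaf for each original incoming or outgoing arc. Make each sender the root of such an out-tree, and each receiver the root of such an in-tree. By allowing nodes with one child, we can put every leaf at depth exactly $2\log k$.

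The new graph is layered, has maximum degree 3, and is larger by a factor of $O(\log k)$. Its sender–receiver paths correspond bijectively to the old ones, and disjoint paths remain disjoint. ∎

## 3 General Directed Networks

We now drop the restrictions on size and degree, and study $\gamma(k)$.

### 3.1 A Stronger Lower Bound

In Section 2 we lost a factor of $\delta^D$, because each wiring had its own set of tight pairs. Here we keep one set of pairs and decompose it into induced matchings in many different ways.

**Theorem 3.1** *$\gamma(k)\ge k/2^{O(\sqrt{\log k})}$. The same ratio holds in these instances if every receiver is given threshold $b_{in}=\infty$.*

Let $r$ be the largest integer with $2\cdot2^{r^2}\le k$. Put $q=2^r$ and $N=q^r$, so that $N\ge k/2^{O(r)}$. The senders and receivers are two disjoint copies of $\{0,\dots,q-1\}^r$. Let $H$ be the bipartite graph of pairs $(s,t)$ for which the inner product $\langle s,t\rangle$ takes its most frequent value. Then $|H|\ge N^2/(rq^2)$.

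We use two elementary facts. First, an integer vector $v$ satisfies $\|v\|_1\le|v|^2$. Second,

$$\bigl|\{v\in\mathbb Z^r:\ |v|\le a\sqrt r\}\bigr|\le(7a)^r\qquad\text{for } a\ge1.\tag{2}$$

Indeed, the unit cubes centered at these points lie in a ball of radius $1.5a\sqrt r$, whose volume is at most $(1.5a\sqrt{2\pi e})^r$.

Let $Q$ be a real symmetric $r\times r$ matrix with all eigenvalues in $[3,15]$. Obtain $g(s)$ from $Qs$ by rounding each coordinate to a nearest integer, and put

$$\phi(s)=\langle s,g(s)\rangle-\tfrac12\langle s,Qs\rangle .$$

The *label* of a pair $(s,t)\in H$ is $\bigl(t+g(s),\lfloor\phi(s)\rfloor\bigr)$. The labels partition $H$ into *classes*.

**Lemma 3.2** *There are at most $N2^{O(r)}$ classes, and each is an induced matching of $H$.*

**Proof:** We have $|t+g(s)|\le17q\sqrt r$. By (2), the first part of the label takes at most $119^rN$ values. Also $\phi(s)=\frac12\langle s,Qs\rangle+\langle s,g(s)-Qs\rangle$ lies in $[0,8|s|^2]$. So the second part takes at most $8rq^2$ values.

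Now suppose that $(s,t)$ and $(s',t')$ have the same label, and that $(s,t')\in H$. It suffices to show that the two pairs are equal. We have $\langle s,t-t'\rangle=0$ and $t-t'=g(s')-g(s)$, so $\langle s,g(s)\rangle=\langle s,g(s')\rangle$. With $v=s-s'$, this gives

$$\begin{aligned}\phi(s)-\phi(s')&=\langle v,g(s')\rangle-\langle v,Qs'\rangle-\tfrac12\langle v,Qv\rangle\\&\le\tfrac12\|v\|_1-\tfrac32|v|^2\ \le\ -|v|^2 .\end{aligned}$$

The left side exceeds $-1$, and $v$ is an integer vector. Hence $s=s'$, and then $t=t'$. ∎

We now choose $Q$ at random. Let $\Gamma$ be an $r\times r$ matrix of independent standard Gaussians, and let $W=(\Gamma+\Gamma^{\mathsf T})/\sqrt{2r}$. The operator norm satisfies $\mathbb E\|\Gamma\|\le2\sqrt r$ [18, Theorem 5.32]. So $\mathbb E\|W\|<3$, and $\|W\|\le6$ with probability at least $1/2$. We condition on this event and put $Q=9\,\mathrm{Id}+W$.

**Lemma 3.3** *Let $J=3r\cdot14^r$. If the pairs of $M\subseteq H$ have distinct senders, then the expected number of classes that meet $M$ is at least $|M|/J$.*

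**Proof:** Take distinct pairs $(s,t),(s',t')\in M$, and put $v=s-s'\ne0$. If they share a label, then $Qv\in t'-t+[-1,1]^r$.

Before conditioning, $Wv$ is Gaussian with covariance $(|v|^2\,\mathrm{Id}+vv^{\mathsf T})/r$. Its density is therefore at most $(r/(2\pi|v|^2))^{r/2}$. The cube has volume $2^r$, and conditioning at most doubles probabilities. So the two pairs share a label with probability at most $2(\sqrt r/|v|)^r$.

Fix $p=(s,t)\in M$, and let $n_p$ be the number of pairs of $M$ in its class. As $(s',t')$ ranges over $M$, the vectors $v$ are distinct and have length at most $2^r\sqrt r$. Split them at the radii $2^j\sqrt r$ and apply (2):

$$\mathbb E\,n_p\ \le\ 7^r+\sum_{j=1}^{r}(7\cdot2^j)^r\cdot2\cdot2^{-(j-1)r}\ \le\ J .$$

The number of classes that meet $M$ is $\sum_{p\in M}1/n_p$, so the lemma follows from Jensen's inequality. ∎

**Proof of Theorem 3.1:** For each set $I\subseteq H$ that is a class with positive probability, create an arc $e_I$ of cost 1 on two new vertices. Add arcs of cost 0 from the senders of $I$ to its tail, and from its head to the receivers of $I$. For every pair $(s,t)\notin H$, add a direct arc of cost 0.

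Since $I$ is induced, the only pairs of $H$ that have a path through $e_I$ are those of $I$. So $H$ and the arcs $e_I$ form a barrier, and $OPT(AsymM)\ge|H|$.

For $AsymF$, reserve $J\cdot\Pr[I\text{ is a class}]$ on $e_I$, and reserve $N$ on each arc of cost 0. By Lemma 3.2, this costs at most $N2^{O(r)}$.

Even with $b_{in}=\infty$ at the receivers, every valid matrix is a convex combination of sets $M$ of pairs with distinct senders. Consider such a set. Its pairs outside $H$ use their direct arcs. For every $M'\subseteq M\cap H$, Lemma 3.3 shows that the arcs $e_I$ with $I\cap M'\ne\emptyset$ have total reservation at least $|M'|$. By the fractional form of Hall's theorem, $M\cap H$ can be routed.

The ratio is therefore at least $|H|/(N2^{O(r)})\ge k/2^{O(\sqrt{\log k})}$. ∎

### 3.2 The Upper Bound

Induced matchings are not an accident of these constructions. Every unit instance with a nearly linear ratio gives rise to many of them.

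**Theorem 3.4** *Every directed unit instance with at most $k$ terminals satisfies*
$$OPT(AsymM)\le69\,\rho(k)^{1/7}\,k\cdot OPT(AsymF).$$

**Proof:** By (1), we may assume $OPT(AsymF)>0$. Let $x$ be an optimal solution, and scale the costs so that $\sum_ec_ex_e=1$. We regard costs as lengths, and pairs as the edges of a bipartite graph between senders and receivers. A terminal that plays both roles appears on both sides.

Split the pairs into $k$ matchings and route each matching within $x$. This gives unit flows $f_p\le x$ with $\sum_pf_p\le kx$. Their average path lengths $\lambda_p=\sum_ec_ef_p(e)$ thus sum to at most $k$. Put

$$\varepsilon=\rho(k)^{1/7},\qquad \ell=\frac{2}{\varepsilon^2k},\qquad m=\frac2{\varepsilon^3}.$$

We divide the pairs into three groups and make a separate reservation for each.

**Long pairs:** Call $p$ long if $\lambda_p>\ell/2$. There are at most $\varepsilon^2k^2$ long pairs. So at most $\varepsilon k$ senders and at most $\varepsilon k$ receivers belong to more than $\varepsilon k$ of them. Give each such sender or receiver its own copy of $x$. This supports all its long pairs along the flows $f_p$, because their demands sum to at most 1.

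The other long pairs form a bipartite graph of maximum degree at most $\varepsilon k$. By König's theorem they split into at most $\varepsilon k$ matchings, and we route each matching in its own copy of $x$. The total cost for the long pairs is at most $3\varepsilon k$.

**Pairs with a good hub:** Look for a vertex $v$, a nonempty set $A$ of senders and a nonempty set $B$ of receivers such that

- $\mathrm{dist}(s,v)\le\ell$ for all $s\in A$, and $\mathrm{dist}(v,t)\le\ell$ for all $t\in B$;
- $A\times B$ contains at least $m(|A|+|B|)$ unserved pairs.

If these exist, reserve one unit along a shortest path from each $s\in A$ to $v$, and from $v$ to each $t\in B$. This serves those pairs at cost at most $\ell(|A|+|B|)$. Repeat for as long as possible. The total cost is at most $k^2\ell/m=\varepsilon k$.

**The remaining pairs:** Let $H$ be the set of pairs still unserved. For $p\in H$, at least half of $f_p$ lies on paths of length at most $\ell$. We route $p$ by the flow $g_p$ obtained by conditioning on these paths. Then $g_p\le2x$ and $\sum_ec_eg_p(e)\le\ell$.

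For an arc $e$ with $x_e>0$, let $H_e=\{p\in H:g_p(e)\ge\varepsilon x_e\}$. Let $\nu_e$ be the size of a largest matching in $H_e$. Any matching in $H$ puts load at most $(\varepsilon k+2\nu_e)x_e$ on $e$. Choose a random arc $e$ with probability $c_ex_e$. Then the cost of serving $H$ is at most

$$\varepsilon k+2\,\mathbb E\,\nu_e.\tag{3}$$

**Finding induced matchings:** Suppose that $\nu_e>0$, and take a largest matching in $H_e$, with senders $A$ and receivers $B$. Each of its pairs has a path of length at most $\ell$ through $e$. The hub step can no longer be applied at the head of $e$, so $A\times B$ contains fewer than $2m\nu_e$ pairs of $H$.

Say that two pairs of this matching conflict if the sender of one and the receiver of the other form a pair of $H$. There are fewer than $(2m-1)\nu_e$ conflicts. By Turán's theorem, there is a conflict-free subset $I_e$ of size at least $\nu_e/(4m)$. This is an induced matching of $H$. If $\nu_e=0$, let $I_e$ be empty.

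Let $\pi_p=\Pr[p\in I_e]$. Since $I_e\subseteq H_e$,

$$\pi_p\ \le\ \sum_e \frac{c_eg_p(e)}{\varepsilon}\ \le\ \frac\ell\varepsilon=\frac mk .$$

Sample $k$ arcs independently. The union of their matchings $I_e$ contains $p$ with probability

$$1-(1-\pi_p)^k\ \ge\ \frac{k\pi_p}{1+k\pi_p}\ \ge\ \frac{k\pi_p}{2m}.$$

Each sampled matching is also induced in this union, so the union has at most $\rho(k)k^2$ edges. Summing over $p$ gives $\mathbb E|I_e|\le2m\rho(k)k$. Therefore

$$\mathbb E\,\nu_e\le8m^2\rho(k)k=32\varepsilon k .$$

By (3), serving $H$ costs at most $65\varepsilon k$. The three groups together cost at most $69\varepsilon k$. ∎

The bound also holds arc by arc: if $x$ solves $AsymF$ in a unit instance, then $\gamma(k)x$ solves $AsymM$. To see this, note that the reservations feasible for $AsymM$ form an upward-closed polyhedron. A hyperplane separating $\gamma(k)x$ from it would give nonnegative costs that contradict the definition of $\gamma(k)$.

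### 3.3 The Role of the Assumptions

Two standard arguments mark the limits of these theorems.

First, Theorem 3.4 needs fractional routes. For single paths the ratio can be linear, by an integrality gap of the kind known for Min-Rep [5]. Take a finite covering graph of $K_{N,N}$ with girth greater than $N^2$, and direct its edges from the sender side to the receiver side at cost 0. Add arcs of cost 1 from each sender to its lifts, and from the lifts of each receiver to that receiver.

Splitting every flow evenly costs $2N$. Single paths use $N^2$ distinct edges of the cover. These form a forest and so touch more than $N^2$ lifts, each of which forces one unit of cost. With $k=2N$, the ratio exceeds $k/4$.

Second, the lower bounds depend on senders being unable to receive. Suppose instead that $b_{in}=b_{out}$ at every terminal, or that $b_{in}=\infty$ at every terminal. Then $OPT(AsymM)\le2\,OPT(AsymF)$, even in a directed graph. Let $x$ solve $AsymF$, and let $B=\sum_wb_{out}(w)$. As in [17], send a fraction $b_{out}(w)/B$ of every demand through terminal $w$.

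The first legs are dominated by the valid matrix $b_{out}(s)b_{out}(w)/B$, so fixed flows carry them within $x$. If $b_{in}=b_{out}$, the same matrix dominates the second legs. If $b_{in}=\infty$, fix for each $t$ a routing within $x$ of the matrix in which every $w\ne t$ sends $b_{out}(w)$ to $t$. The second legs are dominated by a convex combination of these routings. In both cases $2x$ suffices.

We do not know whether the ratio $OPT(AsymM)/OPT(AsymF)$ is $o(k)$ for arbitrary thresholds. Nor do we know whether the exponent $2/3$ in Theorem 2.3 can be lowered to $1/2$.

## 4 Network Design without Detours

We now return to the undirected symmetric model of [12]. Each terminal has one threshold $b(i)$, and demands on unordered pairs are valid if $\sum_jd_{ij}\le b(i)$. The problems $SymF$, $SymM$ and $SymG$ are defined by the same three routing rules as before. We restrict the paths that may be used. Lemma 2.2 remains true when its barrier is defined with respect to the permitted paths.

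### 4.1 When routes are shortest paths

**Theorem 4.1** *For infinitely many $k$, there is an undirected graph of maximum degree 3, with $k^{1+o(1)}$ vertices, unit costs and $k$ terminals of threshold 1, for which the following holds. If only shortest paths may be used, then $OPT(SymF)\le k^{1+o(1)}$ and $OPT(SymM)\ge k^{2-o(1)}$.*

**Proof:** Take the graph of Theorem 2.3 and forget the directions. Move each terminal to the end of a new pendant path with $\log k$ edges. Add a complete binary tree whose leaves are the former senders, and another whose leaves are the former receivers.

The graph is still layered, with the two trees at its two ends. Every sender has a path to every receiver that advances one layer with each edge. Hence the shortest sender–receiver paths are exactly the extensions of the old directed paths. The barrier survives, and so $OPT(SymM)\ge k^2/\Lambda$.

Two terminals on the same side are joined in their tree by a path of length less than $2\log k$. Any other path between them traverses two pendant paths, so the tree path is the shortest.

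Reserve on each tree edge the number of leaves below it, and reserve one unit on every other edge. The trees carry all traffic within a side. The traffic between the sides is a convex combination of matchings, which the remaining edges carry. The total cost is at most $k\Lambda+2k\log k$. ∎

### 4.2 When routes have a delay limit

Now let each edge have a nonnegative delay as well as a cost. Write $SymF(\Delta)$ for the problem in which only paths of delay at most $\Delta$ may be used, and similarly for the other two problems.

**Theorem 4.2** *(a) If $SymF(\Delta)$ is feasible, then $OPT(SymG(2\Delta))\le2\,OPT(SymF(\Delta))$.*

*(b) For every sufficiently large $k$, there are an instance with at most $k$ terminals, each of threshold 1, and a limit $\Delta$ such that*
$$OPT(SymM(\Delta'))\ \ge\ \frac{k}{2^{O(\sqrt{\log k})}}\;OPT(SymF(\Delta))\qquad\text{whenever }\Delta\le\Delta'<2\Delta .$$

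**Proof:** Part (a) is the averaging argument of [12]. Let $c(i,j)$ be the least cost of an $i$–$j$ path of delay at most $\Delta$, and let $B=\sum_ib(i)$. The matrix $b(i)b(j)/B$ is valid, so

$$OPT(SymF(\Delta))\ \ge\ \frac12\sum_w\frac{b(w)}B\sum_ib(i)\,c(i,w).$$

Choose the terminal $w$ that minimizes the inner sum, and reserve $b(i)$ along the corresponding path from each $i$ to $w$. Route each pair on a path contained in the union of its two paths to $w$. This path has delay at most $2\Delta$.

For (b), take the network of Theorem 3.1 and forget the directions. Add direct edges of cost 0 between every two senders and between every two receivers. Give delay 0 to the edges $e_I$, delay 1 to the edges that join them to terminals, and delay 2 to all direct edges. Put $\Delta=2$.

The routing in Theorem 3.1 uses only paths of delay 2, and the new edges carry the traffic within each side. So $OPT(SymF(\Delta))\le N2^{O(r)}$.

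Any path between distinct terminals has delay at least 2. A path of delay less than 4 therefore has no terminal in its interior. For a pair of $H$, such a path must be one of the original directed paths. The barrier survives, and so $OPT(SymM(\Delta'))\ge|H|$. ∎
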